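# Intersectional Fairness in Reinforcement Learning with a Near-Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that allocates resources may have to guarantee a minimum reward to each of a very large number of overlapping groups. Eaton et al. (2025) reduce this problem to standard reinforcement learning (RL) and offline optimization over the group class. In large state spaces, their polynomial bound requires a small separator set for the groups. For general groups they obtain only asymptotic convergence.

We determine, up to logarithmic factors, how the number of RL oracle calls must depend on the accuracy $\varepsilon$ and on the VC dimension $d$ of an arbitrary group class. Our algorithm uses $\tilde O(H^2\log|\mathcal A|\cdot d/\varepsilon^2)$ RL oracle calls and trajectories, where $H$ is the horizon and $\mathcal A$ is the action set. It needs no separator set, and its cost does not depend on the number of states. Conversely, every algorithm needs $\tilde\Omega(d/\varepsilon^2)$ calls, already with two actions and a logarithmic horizon.

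## 1 Introduction

In many sequential allocation problems, a state describes a person or a place, and the reward collected there benefits every group to which that state belongs. One then wants a policy with high total reward that neglects no group. If groups are defined by combinations of attributes, there are too many to list, and an algorithm can only search them through an optimization oracle.

Eaton, Hussing, Kearns, Roth, Sengupta and Sorrell [7] formulate this task as a zero-sum game between a learner, who has an RL oracle, and a regulator, who has an optimization oracle over the group class $\mathcal G$. Their main guarantee for large state spaces assumes a known *separator set*: a list of $k$ states on which any two groups can be told apart. With payoffs normalized to $[0,1]$, they reach accuracy $\varepsilon$ after $O(k^{3/2}\log|\mathcal G|/\varepsilon^2)$ rounds. Even thresholds on one numerical attribute have no small separator set. For such classes they use fictitious play, which comes with no polynomial bound.

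Each RL oracle call solves a complete control problem, so we ask how many calls are needed in general. The obstacle is that the learner controls the distribution of states, and the regulator's samples can become outdated. Drawing $d/\varepsilon^2$ new samples in each of $1/\varepsilon^2$ rounds costs $d/\varepsilon^4$. We show that the whole game can be solved for about the cost of one such batch.

### 1.1 Our Results

1. **Upper bound.** For any MDP and any group class of VC dimension $d$, we compute an $\varepsilon$-equilibrium with $\tilde O(H^2\log|\mathcal A|\cdot d/\varepsilon^2)$ RL oracle calls and trajectories, and polynomially many calls to the group oracle. The same cost yields a solution of the constrained problem that is $\varepsilon$-optimal and $\varepsilon$-feasible, with no strict feasibility assumption. See Theorem 3.1 and Corollary 3.2.

2. **Lower bound.** For $d\gtrsim\log(1/\varepsilon)$, any algorithm that uses $2^{o(H)}$ trajectories needs $\Omega(d/(\varepsilon^2\log(1/\varepsilon)))$ RL oracle calls. The precise statement applies already at $H=\Theta(\log(d/\varepsilon))$, where it matches the upper bound up to polylogarithmic factors. See Theorem 3.6.

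The dependence on the group class improves even when separators exist. For conjunctions of $d$ attributes it falls from $d^{5/2}$ in [7] to $d$, at the price of the factor $H^2\log|\mathcal A|$.

The proof rests on a cancellation. The learner keeps a slowly changing base distribution over policies, and *challenges* the regulator with a one-step improvement of a base policy. We bound the regulator's regret by the total variation path length of the base distribution. We bound that path length by the absolute advantages of the learner's actions. The challenge earns those same absolute advantages. With a suitable step size, its gain pays for all the regret caused by distribution shift.

### 1.2 Related Work

#### 1.2.1 Fair and Constrained Reinforcement Learning

The model and the two oracles come from [7], which extends reductions for fair classification [1, 14] based on no-regret dynamics [9]. Game-theoretic methods for apprenticeship learning and constrained RL [22, 18] keep a coordinate for each constraint. Zhang et al. [27] give model-based and policy-optimization methods for a continuum of constraints.

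We use the RL oracle on general scalar rewards, which is how [7] motivates it, although its algorithms submit only Lagrangian rewards. Best-response oracles alone cannot solve general games efficiently [10], and Proposition 3.7 records a version of this obstacle for our setting. Our main lower bound follows the discrepancy idea of Klein and Young [15].

#### 1.2.2 Oracle-Efficient Online Learning

For i.i.d. inputs and adversarial labels [16], Buzaglo and Hazan [3] obtain regret $\tilde O(\sqrt{dT})$ by running Follow the Perturbed Leader (FTPL) [13] with noise on past inputs. Our regulator also perturbs past inputs. Learners for this setting have been applied to games and multi-group learning over a *fixed* input distribution [20, 19].

Voitovych et al. [23] obtain $\tilde O(d\sqrt{T/\sigma})$ for $\sigma$-smooth inputs, but in an MDP $1/\sigma$ can be exponential in $H$. Wu et al. [25] obtain $\tilde O(\sqrt d\,K^{1/5}T^{4/5})$ under $K$ changes of distribution. We need a bound in terms of the path length of an adaptive drift, which we prove in Lemma 3.5. That proof draws on sliding windows for drift [11], sample compression [17], and the passage from past squared errors to current errors in [26, 2].

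#### 1.2.3 Perturbed Policies and Game Dynamics

FTPL for MDPs is studied in [8, 24, 4]. The connection between Gumbel noise and soft Bellman equations is classical [21], as is the performance difference identity [12]. Bounding the movement of game dynamics in order to reuse samples also underlies optimal multi-distribution learning [28], where the distributions are given as an explicit list.

## 2 Model and Preliminaries

An episodic MDP has a finite state space $\mathcal S$ of any size, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, steps $h\in[H]=\{1,\dots,H\}$, transitions $P_h$, and an initial distribution. We can sample trajectories from the initial distribution only. For a reward function $u=(u_h(s,a))$ and a policy $\pi$, put
$$V(\pi;u)=\mathbb E_\pi\sum_{h=1}^H u_h(s_h,a_h),\qquad \langle\pi,u\rangle=V(\pi;u)/H.$$
These extend linearly to distributions $D$ over policies and to laws of trajectories. The total variation distance TV between two policies refers to their trajectory laws.

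We are given a reward $r$ with values in $[0,1]$, a threshold $\alpha\in[0,H]$, and a class $\mathcal G\subseteq\{0,1\}^{\mathcal S}$ of VC dimension at most $d$, where $d\ge1$. The two problems of [7] are
$$\max_D\ \langle D,r\rangle\quad\text{subject to}\quad\langle D,rg\rangle\ge\alpha/H\ \text{ for all }g\in\mathcal G,\tag{1}$$
$$\max_D\ \min_{g\in\mathcal G}\ \langle D,rg\rangle.\tag{2}$$
Its main theorem concerns the Lagrangian
$$U(D,\lambda)=\langle D,r\rangle+\sum_g\lambda^g\big(\langle D,rg\rangle-\alpha/H\big),\qquad\lambda\ge0,\quad\|\lambda\|_1\le C.$$
A pair is a *$\nu$-approximate minimax equilibrium* of $U$ if neither player can gain more than $\nu$ by deviating. One definition covers all three tasks.

**Definition 2.1 (Group Game).** Let $\mathcal G^+=\mathcal G\cup\{\bot\}$. A group game is a known family of rewards $R^g$, $g\in\mathcal G^+$, with values in $[0,1]$, such that for $g\in\mathcal G$ the number $R^g_h(s,a)$ depends on $g$ only through $g(s)$. For a distribution $p$ on $\mathcal G^+$, let $R^p=\sum_gp_gR^g$ and
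$$\operatorname{gap}(D,p)=\max_\pi\langle\pi,R^p\rangle-\min_{g\in\mathcal G^+}\langle D,R^g\rangle\ \ge 0.$$

To draw a *point* of a policy, run one trajectory and return $x=(h,s_h,a_h,\upsilon)$, with $h\in[H]$ and $\upsilon\in[0,1]$ independent and uniform. The Boolean function
$$f_g(h,s,a,\upsilon)=\mathbf 1\{\upsilon\le R^g_h(s,a)\}$$
has mean $\langle\pi,R^g\rangle$ at a point of $\pi$. By Sauer's lemma, the class $\mathcal F=\{f_g:g\in\mathcal G^+\}$ has at most $(n+1)^d+1$ patterns on any $n$ points.

We write $\lesssim$ for inequality up to an absolute constant. In upper bounds, $\tilde O$ hides factors polylogarithmic in $H$, $d$, $\log|\mathcal A|$, $1/\varepsilon$ and $1/\delta$.

### 2.1 Oracles

**Definition 2.2 (OPT Oracle).** Given states $s_1,\dots,s_n$ and real numbers $c_1,\dots,c_n$, OPT returns a group $g\in\mathcal G$ minimizing $\sum_ic_ig(s_i)$.

Each $f_g(x)$ is affine in $g(s)$. Hence one OPT call, followed by a comparison with $\bot$, optimizes any weighted sum over $\mathcal F$.

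**Definition 2.3 (RL Oracle).** Given a reward $u$ with values in $[0,1]$, an RL oracle of accuracy $\varepsilon_{\mathcal O}$ returns a deterministic Markov policy $\pi$ with $\mathbb E\langle\pi,u\rangle\ge\max_{\pi'}\langle\pi',u\rangle-\varepsilon_{\mathcal O}$.

Each oracle answer depends only on its input and on fresh randomness. Rewards, groups and policies are passed as subroutines. Random tables indexed by $(h,s,a)$ are sampled lazily: an entry is drawn and stored when it is first requested. The same device turns a stochastic Markov policy into a random deterministic one with the same expected value.

## 3 Algorithms and Theoretical Results

We first give the overall algorithm and its guarantee. Sections 3.1–3.3 describe its components, and Section 3.4 gives the lower bounds.

> **Algorithm 1: Challenge Dynamics**
>
> **Input:** number of phases $J$, phase length $m$, step size $\rho$, number of draws $K$, tolerance $\beta$.
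>
> 1. Set $\theta_1=0$ and start an empty list of labelled points.
> 2. For $j=1,\dots,J$:
>    - Call $\mathrm{Challenge}(\theta_j,0)$ $m$ times. Append the resulting *pool points* with label $0$.
>    - For each of the $m$ rounds $t$ of the phase:
>      - let $p_t$ be uniform on $K$ independent outputs of Leader, and set $R_t=R^{p_t}$;
>      - obtain $(\pi_t^+,x_t,w_t)\leftarrow\mathrm{Challenge}(\theta_j,R_t)$ and append $(x_t,w_t)$.
>    - Let $\bar R_j$ be the average of $R_t$ over the phase. Set $\theta_{j+1}=\theta_j+\rho\bar R_j/H$.
> 3. Return the uniform distribution $\hat D$ on the policies $\pi_t^+$, and the average $\hat p$ of the $p_t$.

**Theorem 3.1 (Approximate Min-Max).** Let $\varepsilon,\delta\in(0,1/2)$. For every group game, the best of $O(\log(1/\delta))$ runs of Algorithm 1, chosen by estimated gap, satisfies $\operatorname{gap}(\hat D,\hat p)\le\varepsilon$ with probability at least $1-\delta$. The procedure uses
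$$\tilde O\!\left(\frac{H^2\log|\mathcal A|\cdot d}{\varepsilon^2}\right)$$
RL oracle calls and trajectories, and $\tilde O(H^2\log|\mathcal A|\cdot d/\varepsilon^4)$ OPT calls. An RL oracle of accuracy $1/\operatorname{poly}(H,d,\log|\mathcal A|,1/\varepsilon)$ suffices.

*Proof.* See Appendix A.1. ∎

**Corollary 3.2 (General Groups).** Within the bounds of Theorem 3.1, we can compute each of the following:

- (a) a $\nu$-approximate minimax equilibrium of $U$, where $\varepsilon=\nu/(1+C)$;
- (b) an $\varepsilon$-optimal solution of (2);
- (c) if (1) is feasible, a distribution whose objective is at least the optimum minus $\varepsilon$ and which violates each constraint by at most $\varepsilon$.

*Proof.* For (a), take $R^g=(r+Crg)/(1+C)$ and $R^\bot=(r+C\alpha/H)/(1+C)$. With $\lambda^g=Cp_g$ we have $U(D,\lambda)=(1+C)\langle D,R^p\rangle-C\alpha/H$.

For (b), take $R^g=rg$ and $R^\bot=1$.

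For (c), fix a target $z\in[0,1]$ and take $R^g=(rg+z)/2$ and $R^\bot=(r+\alpha/H)/2$. The worst-case payoff of $D$ is a constant plus half of its slack
$$\min\Big\{\langle D,r\rangle-z,\ \min_g\langle D,rg\rangle-\alpha/H\Big\}.$$
Solve this game to gap $\varepsilon/16$, and estimate the slack to within $\varepsilon/8$ as in Appendix A.1. Accept $z$ if the estimate is at least $-\varepsilon/4$. Every $z$ that is at most the optimum of (1) is accepted, and every accepted solution has slack at least $-3\varepsilon/8$. Bisection on $z$ to precision $\varepsilon/2$, with a union bound over its steps, completes the proof. ∎

### 3.1 The Learner's Base Distribution

Given a reward $\theta$ and numbers $\xi_h(s)$, set $V_{H+1}=0$ and
$$Q_h=\theta_h+P_hV_{h+1},\qquad V_h(s)=\xi_h(s)+\log\sum_ae^{Q_h(s,a)},\qquad\sigma_h(a\mid s)\propto e^{Q_h(s,a)}.\tag{3}$$
Let $q_\theta$ be the trajectory law obtained by drawing the $\xi_h(s)$ as independent standard Gumbel variables and then running $\sigma$. The algorithm never solves (3). It samples from $q_\theta$ approximately, by adding Gumbel noise to the reward and calling the RL oracle.

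For a reward $R$ with values in $[0,1]$, let $A_h(s,a)\in[-1,1]$ be the advantage function of $\sigma$ for the reward $R/H$. Define
$$\operatorname{Adv}(\theta,R)=\mathbb E_\xi\,\mathbb E_\sigma\sum_h|A_h(s_h,a_h)|.$$
This is convex in $R$, because $A_h$ is linear in $R$.

**Lemma 3.3 (Movement and Regret).** Let $0<\rho\le1/H$, $\theta_1=0$ and $\theta_{j+1}=\theta_j+\rho\bar R_j/H$, for any rewards $\bar R_j$ with values in $[0,1]$. Then
$$\mathrm{TV}(q_{\theta_j},q_{\theta_{j+1}})\le7\rho\operatorname{Adv}(\theta_j,\bar R_j),$$
$$\max_\pi\sum_j\langle\pi,\bar R_j\rangle\le\sum_j\Big(\langle q_{\theta_j},\bar R_j\rangle+4\rho\operatorname{Adv}(\theta_j,\bar R_j)\Big)+\frac{4H\log|\mathcal A|}{\rho}.$$

*Proof.* See Appendix A.2. ∎

### 3.2 Challenging the Regulator

The challenge draws a second action at one random step and keeps whichever of the two actions is better for $R$. Later behavior must remain that of the base policy, since otherwise the challenge could visit states about which the regulator has no data. To arrange this, we first find a bonus that makes the two actions almost tie under the base reward. We then break the tie with a tiny multiple of $R$.

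Below, $\mathrm{Solve}(u;\Pi')$ is one RL oracle call that approximately maximizes $V(\cdot\,;u)$ over a class $\Pi'$ defined by allowed actions. Appendix A.3 implements it and sets the parameters $M$, $n_b$ and $\zeta$.

> **Algorithm 2: Challenge$(\theta,R)$**
>
> 1. Draw $h\in[H]$ uniformly, and independent standard Gumbel variables $Z_k(s,a)$ and $Z'(s,a)$. Let $u=\theta+Z$. Let $u'$ be $u$ with $Z_h$ replaced by $Z'$.
> 2. Set $\pi\leftarrow\mathrm{Solve}(u;\text{all policies})$ and $\pi'\leftarrow\mathrm{Solve}(u';\text{policies equal to }\pi\text{ before step }h)$.
> 3. Let $\Pi_2$ consist of the policies that equal $\pi$ before step $h$ and play $\pi_h(s)$ or $\pi'_h(s)$ at step $h$. Let $u^b$ be $u$ plus a bonus $b(s)$ for playing $\pi_h(s)$ at step $h$. Start from $b_0=0$. For $i=1,\dots,n_b$, call $\mathrm{Solve}(u^{b_{i-1}};\Pi_2)$. Set $b_i(s)=b_{i-1}(s)-M2^{-i}$ if the answer plays $\pi_h(s)$ at $(h,s)$, and $b_i(s)=b_{i-1}(s)+M2^{-i}$ otherwise.
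> 4. With $b=b_{n_b}$, set $\pi^+\leftarrow\mathrm{Solve}(u^b+\zeta R/H;\Pi_2)$ and $W^+=\{s:\pi^+_h(s)\ne\pi_h(s)\}$.
> 5. Choose $\pi$ or $\pi'$ by a fair coin, run it once, and take a point $x$ from the trajectory. Set $w=1$ if we chose $\pi$ and $s_h\notin W^+$, or chose $\pi'$ and $s_h\in W^+$. Otherwise set $w=0$. Return $(\pi^+,x,w)$.

**Lemma 3.4 (Challenge).** Let $\|\theta\|_\infty\le B_0$, let $R$ take values in $[0,1]$, and let $\beta\in(0,1)$. Algorithm 2 can be run with a number of RL oracle calls logarithmic in $H,B_0,\log|\mathcal A|,1/\beta$, at accuracy inverse polynomial in these quantities, so that the following hold.

- (a) The law of $x$ does not depend on $R$. It is within total variation $\beta$ of the law of a point of $q_\theta$.
- (b) Lines 1–4 determine a history-dependent policy $\pi^\circ$ with $\mathbb E\,\mathrm{TV}(\pi^\circ,\pi^+)\le\beta$ and $\mathbb E[2wf_g(x)\mid\text{lines 1–4}]=\langle\pi^\circ,R^g\rangle$ for all $g\in\mathcal G^+$.
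- (c) $\mathbb E\langle\pi^+,R\rangle\ge\langle q_\theta,R\rangle+\operatorname{Adv}(\theta,R)/(2H)-\beta$.

*Proof.* See Appendix A.3. ∎

### 3.3 The Regulator under Adaptive Drift

> **Algorithm 3: Leader**
>
> **Input:** the current list of labelled points $(z_i,w_i)$.
>
> 1. Independently for each $i$, let $\omega_i=0$ with probability $1/2$. Otherwise draw $\omega_i$ from the Laplace density $e^{-|y|}/2$.
> 2. Using one OPT call, return $g\in\mathcal G^+$ maximizing $S(f_g)=\sum_i(\omega_i-w_i)f_g(z_i)$.

Consider any process with $J$ phases in which the history before phase $j$ determines a law $q_j$. The phase reveals $m$ pool points with label $0$, and then $m$ points $x_t$ with labels $w_t\in\{-1,0,1\}$. Each of these $2m$ points has conditional law $q_j$ given everything before it. A label may depend arbitrarily on its point and on the past. Put
$$\mathrm{Drift}=\sum_{j<J}\mathrm{TV}(q_j,q_{j+1}).$$
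Let $\bar f_t$ be the mean of $f_g$ when $g$ is drawn by Leader just before $x_t$ is revealed.

**Lemma 3.5 (Regret under Drift).** For an absolute constant $c_1$ and $\ell=\log(2emJ)$,
$$\mathbb E\Big[\sum_tw_t\bar f_t(x_t)-\min_{f\in\mathcal F}\sum_tw_tf(x_t)\Big]\le c_1\ell^7\big(Jd+m(1+\mathbb E\,\mathrm{Drift})\big).$$

*Proof.* See Appendix A.4. ∎

### 3.4 Lower Bounds

**Theorem 3.6 (RL Oracle Lower Bound).** There is an absolute constant $c_2$ with the following property. Let $\varepsilon\le1/c_2$ and $d\ge c_2\log(1/\varepsilon)$, and let $H\ge c_2\log(d/\varepsilon)$ be even. There is a family of two-action MDPs with exact RL oracles, sharing a known reward and a known group class of VC dimension at most $d$, such that any algorithm that

- uses fewer than $2^{H/64}$ trajectories, and
- solves (2) to accuracy $\varepsilon$ with probability at least $1/2$ on every member of the family

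makes $\Omega(d/(\varepsilon^2\log(1/\varepsilon)))$ RL oracle calls in the worst case. The algorithm may output any policy and use unlimited computation. The same bound holds for $\nu$-approximate minimax equilibria of $U$, with $\varepsilon=2\nu/C$.

*Proof.* See Appendix A.5. ∎

Call an algorithm *confined* if it passes to OPT only states that it has visited, and passes to the RL oracle only Lagrangian rewards whose multipliers are supported on groups returned by OPT. The next statement explains why we use more general rewards.

**Proposition 3.7 (Lagrangian Rewards Alone).** Let $H$ be a multiple of $8$. There is a family of two-action instances with $d=1$ and exact oracles on which no confined algorithm solves (2) to accuracy $1/4$ with probability $1/2$ using fewer than $2^{H/8}$ oracle calls and trajectories.

*Proof.* See Appendix A.6. ∎

## 4 Conclusion and Future Work

For general group classes and state spaces of any size, the RL oracle complexity of intersectionally fair RL scales as $d/\varepsilon^2$, up to logarithms and a factor $H^2\log|\mathcal A|$. Separator sets are not needed, and samples from early policies can be reused throughout the game.

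**Limitations and Future Work.** We do not show that the factor $H^2\log|\mathcal A|$ is necessary. When a small separator is known and the horizon is long, the bound of [7] can be smaller than ours. We also make more OPT calls per round than [7], and we need an RL oracle of inverse polynomial accuracy rather than accuracy of order $\varepsilon$. Removing these costs, and testing the method empirically, are open directions.

## A Appendix

### A.1 Proof of Theorem 3.1

Take
$$\rho=\frac1{100LH},\quad J=\Big\lceil\frac{LH^2\log|\mathcal A|}{\varepsilon}\Big\rceil,\quad m=\Big\lceil\frac{Ld}\varepsilon\Big\rceil,\quad K=\lceil\varepsilon^{-2}\rceil,\quad\beta=\frac\varepsilon L,$$
where $L=\tilde O(1)$ is chosen so that $L\ge\max\{1,c_1\log^7(2emJ)\}$. Use $B_0=J$ in Lemma 3.4. Put $T=mJ$ and
$$\bar a=\frac1J\sum_j\mathbb E\operatorname{Adv}(\theta_j,\bar R_j),\qquad\bar v=\frac1J\sum_j\mathbb E\langle q_{\theta_j},\bar R_j\rangle.$$

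**The learner.** Lemma 3.3 gives
$$\mathbb E\max_\pi\langle\pi,R^{\hat p}\rangle\le\bar v+4\rho\bar a+\frac{4H\log|\mathcal A|}{\rho J}.\tag{4}$$
Lemma 3.4(c) and convexity of Adv give
$$\frac1T\sum_t\mathbb E\langle\pi_t^+,R_t\rangle\ge\bar v+\frac{\bar a}{2H}-\beta.\tag{5}$$

**The regulator.** By Lemma 3.4(a), the list is generated as Lemma 3.5 requires. Together with Lemma 3.3, it also gives $\mathbb E\,\mathrm{Drift}\le J(7\rho\bar a+2\beta)$. The bound of Lemma 3.5 is therefore at most $T\chi$, where
$$\chi=L\,(d/m+1/J+7\rho\bar a+2\beta).$$

We claim that
$$\mathbb E\max_g\sum_t\big(2w_tf_g(x_t)-\langle\pi_t^\circ,R^g\rangle\big)\le4T\chi.\tag{6}$$
For the analysis only, repeat line 5 of each challenge independently to obtain $(x'_t,w'_t)$. Form a second list with the same pool points. In round $t$, append $(\tilde x_t,\tilde w_t)$ equal to $(x_t,-w_t)$ or $(x'_t,w'_t)$, according to a fair coin.

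This list also meets the hypotheses of Lemma 3.5, with the same drift. On it, every predictor fixed before round $t$ has expected loss zero in that round. Hence $\mathbb E\max_g\sum_t(-\tilde w_t)f_g(\tilde x_t)\le T\chi$. Conditionally on the real run, the $t$-th summand has mean $\frac12w_tf_g(x_t)-\frac14\langle\pi^\circ_t,R^g\rangle$. Jensen's inequality gives (6).

The point $x_t$ is conditionally independent of the $K$ draws that define $p_t$. So the average of their values at $x_t$ differs from $\bar f_t(x_t)$ by at most $1/(2\sqrt K)$ in expected absolute value. By Lemma 3.4(b),
$$\mathbb E\langle\pi^\circ_t,R_t\rangle\le\mathbb E[2w_t\bar f_t(x_t)]+K^{-1/2}.$$
Sum over $t$, apply Lemma 3.5 and (6), and replace $\pi_t^\circ$ by $\pi_t^+$ on both sides. This gives
$$\frac1T\sum_t\mathbb E\langle\pi_t^+,R_t\rangle\le\mathbb E\min_g\langle\hat D,R^g\rangle+6\chi+K^{-1/2}+2\beta.\tag{7}$$

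**The cancellation.** Combining (4), (5) and (7),
$$\mathbb E\operatorname{gap}(\hat D,\hat p)\le\Big(4\rho+42L\rho-\frac1{2H}\Big)\bar a+\frac{4H\log|\mathcal A|}{\rho J}+\frac{6Ld}m+\frac{6L}J+(12L+3)\beta+K^{-1/2}.$$
The coefficient of $\bar a\ge0$ is negative, and every other term is $O(\varepsilon)$. After rescaling $\varepsilon$ by a constant, the expected gap is at most $\varepsilon/4$. A run makes $2T$ challenges and $KT$ OPT calls.

**High probability.** By Markov's inequality, one of $\lceil\log_2(2/\delta)\rceil$ independent runs has gap at most $\varepsilon/2$, except with probability $\delta/2$. We estimate every gap to within $\varepsilon/4$, with total failure probability $\delta/2$.

For the minimum over $g$, use $\tilde O(d/\varepsilon^2)$ fresh points of $\hat D$ and one OPT call. This suffices by VC uniform convergence. For the maximum over $\pi$, call the RL oracle $O(\log(1/\delta))$ times on $R^{\hat p}$, and evaluate each answer on $\tilde O(1/\varepsilon^2)$ trajectories. The run with the smallest estimate has gap at most $\varepsilon$. ∎

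### A.2 Proof of Lemma 3.3

We use the Gumbel-max identity (see [6]). If the $Z_a$ are independent standard Gumbel variables, then $\max_a(Q_a+Z_a)-\log\sum_ae^{Q_a}$ is standard Gumbel. It is independent of the maximizing index, whose law is proportional to $e^{Q_a}$. Applying this at every state, backwards from step $H$, gives the following.

**Fact G.** The optimal value function for the reward $\theta+Z$ satisfies (3), with independent standard Gumbel variables $\xi_h(s)$. Given $\xi$, the optimal actions $\pi^*_h(s)$ are independent, with laws $\sigma_h(\cdot\mid s)$. In particular, the trajectory law of $\pi^*$, averaged over $Z$, is $q_\theta$.

**Movement.** Fix $\theta$, $R$ and $\xi$. For $0\le\tau\le\rho$, let $\sigma^\tau$ be the policy in (3) for $\theta+\tau R/H$. Let $A^\tau$ be its advantage function for $R/H$, and let $\mathbb E_\tau$ denote expectation over its trajectories.

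Differentiating (3) in $\tau$ shows that the derivatives of $Q_h$ and $V_h$ are the action-value and value functions of $\sigma^\tau$ for $R/H$. Thus
$$\frac{d}{d\tau}\log\sigma^\tau_h(a\mid s)=A^\tau_h(s,a)\in[-1,1].$$
It follows that $|\sigma^\tau_h-\sigma^0_h|\le2\tau\sigma^\tau_h$. It also follows that each trajectory is at most $e^{H\tau}\le e$ times as likely under $\sigma^\tau$ as under $\sigma^0$.

Put $\bar A_k(s)=\sum_a\sigma^\tau_k(a\mid s)A^0_k(s,a)$. Since $A^0_k(s,\cdot)$ has mean zero under $\sigma^0$,
$$|\bar A_k(s)|\le2\tau\sum_a\sigma_k^\tau(a\mid s)|A_k^0(s,a)|.$$
By the performance difference identity, the value functions of $\sigma^\tau$ and $\sigma^0$ at step $h$ differ by $\mathbb E_\tau[\sum_{k\ge h}\bar A_k(s_k)\mid s_h]$. Their action-value functions differ by $\mathbb E_\tau[\sum_{k>h}\bar A_k(s_k)\mid s_h,a_h]$. Therefore $\mathbb E_\tau|A_h^\tau-A_h^0|\le4\tau\,\mathbb E_\tau\sum_k|A^0_k|$, and
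$$\mathbb E_\tau\sum_h|A_h^\tau|\le(1+4H\tau)\,\mathbb E_\tau\sum_h|A_h^0|\le5e\,\mathbb E_0\sum_h|A_h^0|.$$
The derivative of the trajectory law has $\ell_1$ norm $\mathbb E_\tau|\sum_hA^\tau_h|$. Integrate in $\tau$, average over $\xi$, and use $5e/2<7$ to get
$$\mathrm{TV}(q_\theta,q_{\theta+\tau R/H})\le7\tau\operatorname{Adv}(\theta,R).\tag{8}$$

**Regret.** Let $\Phi(\theta)=\mathbb E\max_\pi V(\pi;\theta+Z)$. By Fact G, the derivative computed above, and (8),
$$\Phi(\theta+\rho R/H)-\Phi(\theta)=\int_0^\rho\langle q_{\theta+\tau R/H},R\rangle\,d\tau\le\rho\langle q_\theta,R\rangle+4\rho^2\operatorname{Adv}(\theta,R).$$
Gumbel variables have positive mean, so $\Phi(\theta)\ge\max_\pi V(\pi;\theta)$. At $\theta=0$, Jensen's inequality gives
$$e^{V_h(s)/2}\le\sum_ae^{Z_h(s,a)/2}\,\big(P_he^{V_{h+1}/2}\big)(s,a).$$
The two factors in each term are independent, and $\mathbb Ee^{Z_h(s,a)/2}=\Gamma(1/2)<2\le|\mathcal A|$. Hence $\mathbb Ee^{V_1(s)/2}\le|\mathcal A|^{2H}$, and so $\Phi(0)\le4H\log|\mathcal A|$. Summing the increments of $\Phi$ and dividing by $\rho$ proves the lemma. ∎

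### A.3 Proof of Lemma 3.4

Set $\zeta=(\beta/(24H))^2$ and
$$M_0=H\log|\mathcal A|+\log(8H/\eta),\qquad M=2H(B_0+M_0),\qquad n_b=\lceil\log_2(M/\eta)\rceil.$$
Choose $\eta$ so that $(n_b+3)\eta\le\zeta^2$. An inverse polynomial value suffices. The algorithm makes $n_b+3$ oracle calls.

**Step 1: implementing Solve.** Clip each noise entry to $[-M_0,M_0]$. The resulting reward has absolute value at most $2M$. Subtract $4HM$ for each forbidden action, rescale to $[0,1]$ by a fixed affine map, and call the oracle with accuracy $\eta/(16H^2M)$. In the answer, replace every forbidden action by an allowed one.

The original and repaired policies coincide until the first forbidden action. From then on, their unpenalized returns differ by at most $4HM$. So the repair cannot lower the penalized value. For the clipped reward, the repaired policy therefore has expected suboptimality at most $\eta/2$ in the required class.

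Let $\mathrm{cl}_k(s,a)=(|Z_k(s,a)|-M_0)_+$. Gumbel tails give $\mathbb E\,\mathrm{cl}_k(s,a)\le2e^{-M_0}$. Every trajectory law is at most $|\mathcal A|^H$ times that of the uniformly random policy. Hence
$$\mathbb E\max_\pi V(\pi;\mathrm{cl})\le2H|\mathcal A|^He^{-M_0}=\eta/4.\tag{9}$$
The same holds with $Z'$ in place of $Z_h$. Consequently, every call to Solve has expected suboptimality at most $\eta$, within its class, for the *unclipped* reward.

**Step 2: near-ties are rare.** Let $\pi^*$ be optimal for $u$ at every step and state, with action values $Q^*$. Let $\Delta_k(s,a)=\max_{a'}Q_k^*(s,a')-Q_k^*(s,a)$. The suboptimality of any policy equals its expectation of $\sum_k\Delta_k(s_k,a_k)$. Put $y=\sqrt\zeta$, and call $(k,s)$ *tight* if some action other than $\pi^*_k(s)$ has $\Delta_k(s,a)\le y$.

Condition on the noise after step $k$, on $\xi_k(s)$, and on $\pi_k^*(s)$. The values of the other actions are then independent shifted Gumbel variables, conditioned to lie below $V_k(s)$. So the conditional probability that $(k,s)$ is tight is
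$$1-\exp\Big(-(e^y-1)\sum_{a\ne\pi^*_k(s)}e^{Q_k(s,a)-V_k(s)}\Big)\le2y\,e^{-\xi_k(s)}.$$
The probability that $\pi^*$ visits $(k,s)$ depends on the noise at step $k$ only through $\xi_k$. It is nondecreasing in $\xi_k(s)$: this variable acts as a bonus for reaching $(k,s)$, and adding the optimality inequalities for two values of the bonus gives monotonicity. Chebyshev's association inequality and $\mathbb Ee^{-\xi_k(s)}=1$ now show that the state visited by $\pi^*$ at step $k$ is tight with probability at most $2y$.

Let $a'(s)$ be the optimal action at $(h,s)$ for $u'$. For $W\subseteq\mathcal S$, let $\pi^W$ equal $\pi^*$, except that it plays $a'(s)$ at step $h$ for $s\in W$. Write $\pi^{**}=\pi^{\mathcal S}$.

By the Gumbel-max identity, exchanging $\pi^*_h$ and $a'$ preserves their joint law with $(\pi^*_{<h},Z_{>h})$. Thus $\pi^{**}$ also has average trajectory law $q_\theta$, and it obeys the same bound on tight states after step $h$. At step $h$ it obeys that bound with tightness defined by $u'$, because $Z'$ is independent of $s_h$.

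**Step 3: the answers follow the ideal policies.** The total variation distance between two deterministic policies is the probability that they ever disagree when run on common transitions.

A first disagreement between $\pi$ and $\pi^*$ either occurs at a tight state or costs $\pi$ more than $y$. Hence $\mathbb E\,\mathrm{TV}(\pi,\pi^*)\le2Hy+\eta/y\le3Hy$. The same argument applies to $\pi'$ and $\pi^{**}$ from step $h$ on. Before step $h$, these two policies equal $\pi$ and $\pi^*$. Therefore
$$\tau_0:=\mathrm{TV}(\pi,\pi^*)+\mathrm{TV}(\pi',\pi^{**})\quad\text{satisfies}\quad\mathbb E\tau_0\le9Hy.$$
Lines 1–2 do not use $R$, so (a) follows.

**Step 4: proof of (b).** Let $\pi^\circ$ follow $\pi$ before step $h$. From then on, it follows $\pi'$ if $s_h\in W^+$ and $\pi$ otherwise. Since $\pi$ and $\pi'$ agree before step $h$, the identity for $\mathbb E[2wf_g(x)]$ follows from line 5.

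Each trajectory of $\pi^W$ is a trajectory of $\pi^{**}$ if $s_h\in W$, and of $\pi^*$ otherwise, with the same probability. This holds for every $W$, including sets that depend on the noise. It gives $\mathrm{TV}(\pi^\circ,\pi^{W^+})\le\tau_0$. It also shows that $\pi^+$ and $\pi^{W^+}$ disagree by step $h$ with probability at most $\tau_0$, and that $\pi^{W^+}$ meets a tight state after step $h$ with overall probability at most $4Hy$.

For the reward $u^b$, the policy $\pi^+$ has expected suboptimality at most $\eta+\zeta$ in $\Pi_2$. This bounds its expectation of $\sum_{k>h}\Delta_k$. So a first disagreement with $\pi^{W^+}$ at a non-tight state after step $h$ has probability at most $(\eta+\zeta)/y\le2y$. Altogether,
$$\mathbb E\,\mathrm{TV}(\pi^\circ,\pi^+)\le18Hy+4Hy+2y\le\beta.$$

**Step 5: the bonus creates a near-tie.** Let $Y(s)=Q_h^*(s,\pi'_h(s))-Q_h^*(s,\pi_h(s))$. Write $\mathbb E'$ for the expectation over all randomness and over $s_h$ drawn from $\pi$, restricted to the event $\pi_h(s_h)\ne\pi'_h(s_h)$. Put $e_i=(|Y-b_i|-M2^{-i})_+$.

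The quantity $|Q^*_h(s,a)|$ is at most $M/2$ plus the optimal action value for the reward $\mathrm{cl}$. So (9) gives $\mathbb E'e_0\le\eta$.

If the $i$-th answer picks the better of the two actions at $s$, then the bonus moves towards $Y(s)$, and $e_i(s)\le e_{i-1}(s)$. Otherwise $e_i(s)=|Y(s)-b_{i-1}(s)|$, which is exactly the value that the answer loses at that choice. Thus $\mathbb E'e_i\le\mathbb E'e_{i-1}+\eta$, and
$$\mathbb E'|Y-b|\le(n_b+2)\eta.\tag{10}$$

**Step 6: proof of (c).** Let $G(s,a)$ be the expected return of $R/H$ from $(h,s,a)$ when $\pi^*$ is followed afterwards. Put $W=\{s:G(s,a'(s))>G(s,\pi^*_h(s))\}$. Let $\tilde\pi\in\Pi_2$ play $\pi'_h$ on $W$ and $\pi_h$ off $W$ at step $h$, and then follow $\pi^*$. As in Step 4, $\mathrm{TV}(\tilde\pi,\pi^W)\le\tau_0$.

By (10), $\tilde\pi$ has expected suboptimality at most $(n_b+2)\eta$ for $u^b$ in $\Pi_2$. Comparing it with $\pi^+$ for the reward $u^b+\zeta R/H$ gives
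$$\mathbb E\langle\pi^+,R\rangle\ge\mathbb E\langle\tilde\pi,R\rangle-(n_b+3)\eta/\zeta\ge\mathbb E\langle\pi^W,R\rangle-9Hy-\zeta.$$
Moreover,
$$\mathbb E\langle\pi^W,R\rangle=\langle q_\theta,R\rangle+\mathbb E\big(G(s_h,a'(s_h))-G(s_h,\pi^*_h(s_h))\big)_+,$$
where $s_h$ is drawn from $\pi^*$.

Condition on $h$, $\xi$, $s_h$ and $a_h=\pi^*_h(s_h)$. By Fact G, the action $a'(s_h)$ and all later actions are independent draws from $\sigma$. So the difference in parentheses has conditional mean $-A_h(s_h,a_h)$. Advantages have conditional mean zero given the state. Jensen's inequality therefore bounds the last expectation below by
$$\mathbb E(-A_h)_+=\tfrac12\mathbb E|A_h|=\frac{\operatorname{Adv}(\theta,R)}{2H}.$$
Since $9Hy+\zeta\le\beta$, this proves (c). ∎

### A.4 Proof of Lemma 3.5

Let $n=2mJ$, so $\ell=\log(en)$. The class $\mathcal F$ has at most $e^{d\ell}$ patterns on $n$ points, and at most $e^{2d\ell}$ on $2n$ points. For the analysis, fix one noise vector $\omega$, independent of the whole process. At any time, let $f^*$ be the maximizer of $S$ that Leader would return with this noise. Its conditional mean just before round $t$ is $\bar f_t$.

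We use a standard relative deviation bound. Suppose that a Boolean class $\mathcal C$ contains the zero function and has at most $e^v$ patterns on any $2N$ points. For i.i.d. points $z_1,\dots,z_N$ of law $q$,
$$\mathbb E\max_{c\in\mathcal C}\Big[Nq(c)-2\sum_ic(z_i)\Big]\le\frac{9v}4,\qquad\mathbb E\max_{c\in\mathcal C}\Big[\sum_ic(z_i)-2Nq(c)\Big]\le\frac{9v}4.\tag{11}$$
Indeed, with a ghost sample $z'$ and random signs $\epsilon_i$, both sides on the left are at most
$$\mathbb E\max_c\sum_i\Big[\tfrac32\epsilon_i\big(c(z_i')-c(z_i)\big)-\tfrac12\big(c(z_i')+c(z_i)\big)\Big].$$
Each pattern has exponential moment at most $1$ at parameter $4/9$, which gives (11). By linearity, (11) extends to the convex hull of $\mathcal C$.

**Step 1: past points control current points.** Let $\mathcal K$ be the convex hull of the disagreement indicators $\mathbf 1\{f\ne f'\}$ for $f,f'\in\mathcal F$. Put $B=72d\ell^3$, and define
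$$\mathcal K_j=\Big\{\kappa\in\mathcal K:\sum_{i\text{ before phase }j}\kappa(z_i)^2\le B\Big\},\qquad\Gamma_j=\max_{\kappa\in\mathcal K_j}\ \sum_{i\text{ in phase }j}\kappa(z_i).$$
We show that
$$\sum_j\mathbb E\Gamma_j\lesssim\ell\big(Jd\ell^3+m(1+\mathbb E\,\mathrm{Drift})\big).\tag{12}$$

For $k\ge2$, let $\psi_k(y)=\Pr(\mathrm{Bin}(k,y)\ge2)$. Then $\psi_k(y)\le k^2y^2/2$, and $\psi_k(y)\ge1/(2e)$ when $y\ge1/k$. Let $k$ range over $2,4,8,\dots$, up to the first power of two that is at least $2m$. For $y\in[0,1]$ we get
$$y\le\frac1{2m}+\sum_k\frac{4e}k\psi_k(y).\tag{13}$$
The function $\psi_k\circ\kappa$ is a convex combination of indicators of the form "at least two of $k$ given disagreement sets contain $x$". To see this, draw the $k$ sets independently from the mixture defining $\kappa$. These indicators have at most $e^{4kd\ell}$ patterns on $2n$ points.

Fix $j>k$ and put $D_{j,k}=\sum_{l=j-k}^{j-1}\mathrm{TV}(q_l,q_{l+1})$. Maximally couple each of the $2mk$ points in phases $j-k,\dots,j-1$, in order, to a point of law $q_{j-k}$. The new points are i.i.d. given the history before phase $j-k$. The expected number of mismatches is at most $2mk\,\mathbb ED_{j,k}$.

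On the original points, $\psi_k\circ\kappa$ sums to at most $k^2B/2$ for every $\kappa\in\mathcal K_j$. Apply (11) to the new points and use $\mathrm{TV}(q_j,q_{j-k})\le D_{j,k}$. This gives
$$2mk\,\mathbb E\max_{\kappa\in\mathcal K_j}q_j(\psi_k\circ\kappa)\lesssim k^2B+kd\ell+mk\,\mathbb ED_{j,k}.$$
Divide by $k^2$ and sum over $j>k$, noting that $\sum_jD_{j,k}\le k\,\mathrm{Drift}$. For $j\le k$, use $\psi_k\le1$. We obtain
$$\frac mk\sum_j\mathbb E\max_{\kappa\in\mathcal K_j}q_j(\psi_k\circ\kappa)\lesssim JB+m(1+\mathbb E\,\mathrm{Drift}).$$
Finally, (11) gives $\mathbb E\Gamma_j\le4m\,\mathbb E\max_{\kappa\in\mathcal K_j}q_j(\kappa)+O(d\ell)$. Together with (13), this proves (12).

**Step 2: correlation with the current noise.** Fix the list at any time in phase $j$, and let $I$ index the points of that phase revealed so far. Put
$$\Omega(f)=\sum_{i\in I}\omega_if(z_i),\qquad\Xi=\mathbb E_\omega\,\Omega(f^*).$$
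We show that
$$\Xi\lesssim\ell(d+\Gamma_j).\tag{14}$$

Choose one representative of each pattern of $\mathcal F$ on the list. Let $[\cdot]_G$ denote the average over these representatives with weights proportional to $e^{S+\Omega}$. By convexity of log-sum-exp,
$$\Omega(f^*)\le\max(S+\Omega)-\max S\le\log\sum e^{S+\Omega}-\log\sum e^S+d\ell\le[\Omega]_G+d\ell.$$
Let $a_i=\mathbb E_\omega\,\omega_i[f(z_i)]_G$, so that $\Xi\le d\ell+\sum_{i\in I}a_i$. Let
$$\kappa(x)=2\,\mathbb E_\omega\,[f(x)]_G\big(1-[f(x)]_G\big).$$
This is the probability that two independent draws from the weights disagree at $x$. Hence $\kappa\in\mathcal K$.

Condition on the magnitudes of the noise and apply Massart's finite-class inequality [5]. Since $\mathbb E\max_i|\omega_i|\le\ell$,
$$\|a\|_2^2\le\mathbb E_\omega\max_f\sum_ia_i\omega_if(z_i)\le\|a\|_2\,\ell\sqrt{2d\ell}.$$
Thus $\|a\|_2^2\le2d\ell^3$.

Fix the other noise entries and write $\varphi(\omega_i)=[f(z_i)]_G$. Then $\varphi'=\varphi(1-\varphi)$ for $i\notin I$, and $\varphi'=2\varphi(1-\varphi)$ for $i\in I$. For a standard Laplace variable $\gamma$, integration by parts gives
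$$\mathbb E\,\omega_i\varphi(\omega_i)=\tfrac12\,\mathbb E(1+|\gamma|)\varphi'(\gamma).$$

For $i\notin I$, we have $\varphi'(\gamma)\ge e^{-|\gamma|}\varphi'(0)$, so $\varphi'(0)\le2\,\mathbb E\varphi'(\gamma)$. Therefore
$$\mathbb E\varphi'(\omega_i)\le\tfrac32\mathbb E\varphi'(\gamma)\le3\,\mathbb E\,\omega_i\varphi(\omega_i).$$
It follows that $\kappa(z_i)\le6a_i$, and so $\kappa\in\mathcal K_j$.

For $i\in I$, splitting at $|\gamma|=\ell$ gives $a_i\le(1+\ell)\kappa(z_i)+(2+\ell)e^{-\ell}$. Summing over $I$ proves (14).

**Step 3: few listed points are unstable.** For $c\ge0$, let $\mathcal N_c=\{f\in\mathcal F:S(f)\ge\max S-c\}$. Let $E_c$ be the set of all points at which two members of $\mathcal N_c$ disagree.

For $i\in I$, remove the term $\omega_if(z_i)$ from the score. Let $\mu_i\in[-\infty,\infty]$ be the best remaining score among functions with $f(z_i)=1$, minus the best among those with $f(z_i)=0$. It is independent of $\omega_i$, and $z_i\in E_c$ exactly when $|\mu_i+\omega_i|\le c$. Given a finite $\mu_i$,
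$$\Pr(z_i\in E_c)\le e^{c-|\mu_i|},\qquad\mathbb E\,\omega_if^*(z_i)=\tfrac14(1+|\mu_i|)e^{-|\mu_i|}.$$
Both quantities vanish if $\mu_i$ is infinite. Hence, for every fixed list,
$$\mathbb E_\omega\,\#\{i\in I:z_i\in E_c\}\le4e^c\,\Xi.\tag{15}$$

**Step 4: few fresh points are unstable.** Consider the moment before a labelled point of phase $j$ is revealed. We show that
$$m\,\mathbb E\,q_j(E_c)\lesssim e^c\ell^2(d+\mathbb E\Gamma_j).\tag{16}$$

Call a pool point of this phase *held out* if its noise is zero. Condition on the history before the phase, on $\omega$, and on all revealed points of the phase that are not held out. Do not condition on the labels of the phase. The $m'$ held-out points are then i.i.d. with law $q_j$, and they do not appear in $S$. The labels may depend on them, so we take a union bound over all labelings.

Let $I'$ index the labelled (non-pool) points of this phase that lie in $E_c$. The set $E_c$ is determined by three items:

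- the pattern of $f^*$ on the labelled points of this phase;
- the set $I'$;
- the labels on $I'$.

To see this, restrict $\mathcal F$ to the functions that match the pattern outside $I'$. This subclass contains $\mathcal N_c$. On it, the labels outside $I'$ add only a constant to $S$. So the three items determine $\mathcal N_c$, and hence $E_c$.

There are at most $e^{d\ell}(3m)^k$ descriptions with $|I'|=k$, for $0\le k<m$. Give each of them length
$$\mathrm{len}=d\ell+\log m+k\log(3m),$$
so that $\sum e^{-\mathrm{len}}\le1$. For a fixed set $E$, let $N(E)$ count the held-out points in $E$. Then $\mathbb E\exp\big((1-1/e)m'q_j(E)-N(E)\big)\le1$. Summing over descriptions and applying Jensen's inequality gives
$$\mathbb E\max_{\text{descriptions}}\big[(1-1/e)m'q_j(E)-N(E)-\mathrm{len}\big]\le0.$$
Evaluate this at the actual description and remove the conditioning. Both $N(E_c)$ and $|I'|$ are at most the count in (15). Thus
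$$\mathbb E[m'q_j(E_c)]\lesssim d\ell+\ell e^c\,\mathbb E\Xi.$$
Since $\Pr(m'<m/4)\le e^{-m/8}$, we have $m\,\mathbb Eq_j(E_c)\le4\,\mathbb E[m'q_j(E_c)]+3$. Now (14) gives (16).

**Step 5: the potential.** Consider $\mathbb E\max_fS(f)$. It starts at zero. Because the noise is centered, it ends at no less than $-\mathbb E\min_f\sum_tw_tf(x_t)$. Adding the pool of phase $j$ raises it by at most $\mathbb E\Xi\lesssim\ell(d+\mathbb E\Gamma_j)$, where $\Xi$ is taken just after the pool is added.

Now add $x_t$, with weight $v=\omega_t-w_t$. In terms of the previous $S$, $f^*$ and $E_c$,
$$\max_f\big(S(f)+vf(x_t)\big)\le\max S+vf^*(x_t)+\int_0^{|v|}\mathbf 1\{x_t\in E_c\}\,dc.$$
Indeed, a function that disagrees with $f^*$ at $x_t$ and has score deficit $c_0$ gains at most $|v|-c_0$, and it places $x_t$ in $E_c$ for all $c\ge c_0$.

We have $|v|\le1+|\omega_t|$, and $\omega_t$ is independent of everything else. Also, $x_t$ has conditional law $q_j$. So the expected increase is at most
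$$-\mathbb E\,w_t\bar f_t(x_t)+\int_0^\infty e^{1-c}\,\mathbb Eq_j(E_c)\,dc.$$
Use (16) for $c\le\ell$, and $q_j(E_c)\le1$ for $c>\ell$. The integral is then $O(\ell^3(d+\mathbb E\Gamma_j)/m)$.

Summing all increments bounds the expected regret by $O\big(\ell^3\sum_j(d+\mathbb E\Gamma_j)\big)$. Inequality (12) completes the proof. ∎

### A.5 Proof of Theorem 3.6

**The instances.** Let $n_0$ be the largest power of two strictly below $1/(400\varepsilon^2)$. Let $k$ be the largest even integer with $k\log_2(2n_0)\le d$. Put
$$N=kn_0=\Theta\big(d/(\varepsilon^2\log(1/\varepsilon))\big).$$
Choose uniformly random distinct codes $c_1,\dots,c_N\in\{0,1\}^{H/2}$. During the first $H/2$ steps, the state is the string of actions played so far. If the completed string is $c_i$, the process moves to an absorbing state $i$ with reward $1$. Otherwise it moves to a sink. All other rewards are zero. The RL oracle returns an optimal fixed sequence of $H$ actions, which exists because the dynamics are deterministic.

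Split $[N]$ into $k$ blocks of size $n_0$. Call $\chi\in\{\pm1\}^N$ *admissible* if it sums to zero and, on each block, equals a row of the Sylvester–Hadamard matrix or the negative of a row. The groups are the sets $\{i:\chi_i=1\}$ for admissible $\chi$. There are at most $(2n_0)^k\le2^d$ groups, so the VC dimension is at most $d$.

If a policy reaches state $i$ with probability $p_i$, then $\langle\pi,rg\rangle=p(g)/2$. The uniform distribution on $[N]$ gives every group $1/4$. A successful output must therefore have $p(g)\ge1/2-2\varepsilon$ for every group. The negative of an admissible vector is admissible, so
$$\|p\|_1\ge1-4\varepsilon,\qquad|p\cdot\chi|\le4\varepsilon\quad\text{for all admissible }\chi.$$

**A solution uses many codes.** We claim that more than $N/4$ entries of $p$ are at least $\varepsilon/N$. Suppose not, and set the smaller entries to zero to obtain $p'$. Then $\|p'\|_1\ge1-5\varepsilon$, and $|p'\cdot\chi|\le5\varepsilon$ for admissible $\chi$.

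There are $k/2$ blocks in each of which $p'$ has support at most $n_0/2$. The vector equal to $+1$ on these blocks and $-1$ elsewhere is admissible. So these blocks have total mass at least $(1-10\varepsilon)/2\ge1/4$.

In such a block of mass $w$, Parseval's identity and Cauchy–Schwarz show that the squared correlations of $p'$ with the rows sum to at least $2w^2$. The constant row contributes $w^2$. Hence some signed nonconstant row has correlation at least $w/\sqrt{n_0}$.

Choose these rows, and choose a signed nonconstant row with nonnegative correlation in each remaining block. The result is admissible and has $p'\cdot\chi\ge1/(4\sqrt{n_0})>5\varepsilon$. This contradiction proves the claim.

**Counting outputs.** Fix the algorithm's randomness, and suppose that it makes at most $Q$ RL oracle calls. OPT reveals nothing about the codes. The execution is determined by the RL oracle's answers together with, for each $i\in[N]$, the index of the first trajectory that reaches $i$, if any. So there are at most $2^{HQ+NH/64}$ possible outputs.

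Each output determines a law on action strings of length $H/2$ that does not depend on the codes. At most $N/\varepsilon$ strings have probability at least $\varepsilon/N$. For $c_2$ large enough, $N/\varepsilon\le2^{H/4}$ and $H\ge64$. The probability that $N/4$ of the random codes lie among these strings is then at most $2^N(2^{-H/4})^{N/4}$.

A union bound shows that the success probability is at most
$$2^{HQ+NH/64+N-NH/16}\le2^{HQ-NH/32}.$$
Thus $Q\ge N/32-1/H$.

**The Lagrangian.** Take $\alpha/H=1/4$. The uniform solution is feasible and has the largest possible objective, $1/2$. A $\nu$-approximate equilibrium therefore has $\min_\lambda U(\hat D,\lambda)\ge1/2-2\nu$. This forces every group reward to be at least $1/4-2\nu/C$, which is the only property of a successful output used above. ∎

### A.6 Proof of Proposition 3.7

Use the MDPs of Appendix A.5 with $N=2^{H/8}$ and the nested groups $g_i=\{i,\dots,N\}$. The value of (2) is $1/2$. Accuracy $1/4$ requires reaching state $N$ with probability at least $1/2$. Let both oracles break ties towards the smallest index.

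Consider a simulated run in which, after $q$ oracle calls, trajectories treat the codes $c_{q+1},\dots,c_N$ as leading to the sink. By induction, after $q$ calls all visited rewarding states and all returned groups have index at most $q$. Indeed, $g_{q+1},\dots,g_N$ agree on the visited states, and state $\max\{q,1\}$ is optimal for every permitted reward. So the simulated run up to that time depends only on $c_1,\dots,c_q$.

Each trajectory therefore hits a later code with probability at most $N/(N^4-N)$. Unless this happens, the real and simulated runs agree.

With fewer than $N$ calls, the simulated output does not depend on $c_N$. It gives probability at least $1/2$ to at most two strings. The real algorithm thus succeeds with probability at most $(N^2+2)/(N^4-N)<1/2$. ∎
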